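# Accelerating Damper Optimization over a Frequency Band by Sampling: Upper and Lower Bounds on the Number of Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many large linear solves are needed to minimize the vibration energy of a passive second-order system over a fixed frequency band away from zero. The difficulty is measured by $Q$, the bandwidth divided by the smallest resonance width that the damping allows. The design parameters enter affinely and may change the system by a bounded multiple of its dissipation, as damper parameters in a fixed range do. Every deterministic algorithm that accesses the matrices through solves and products needs $\Omega(Q)$ such operations in the worst case. We show that randomization can break this barrier. A random walk in the complex frequency plane yields a surrogate model that, with high probability, satisfies a relative error bound on the entire feasible set. For fixed accuracy and a fixed number of parameters, a globally near-optimal design is found with $O(\log Q)$ operations if the output observes a fixed share of the input power. For the response at the driving point, $\sqrt Q$ operations are sufficient and necessary, up to logarithmic factors. For a general single output we obtain matching bounds in terms of its attenuation. The counts assume exact arithmetic and exclude the minimization of the surrogate.

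**Key words.** design optimization, model order reduction, surrogate models, randomized algorithms, query complexity, vibrations and structures

**AMS subject classifications.** 65C05, 65Y20, 74P10, 90C26

## 1. Introduction

Dampers are commonly designed by minimizing the response of a discretized structure, integrated over a frequency band. Every frequency requires a large linear solve, and light damping makes the integrand a collection of narrow peaks at unknown positions. If the band is $Q$ resonance widths long, quadrature needs about $Q$ solves for one design. Three approaches to reducing this cost are close to ours.

1. Yue and Meerbergen [12] reuse a Krylov–Padé reduced model for all designs at which an error estimate is small. They prove convergence to stationarity for surrogates with an error bound on the entire parameter space, although the bound for their own models is heuristic. Certified versions for coercive problems were developed in [6, 11]. These works do not determine how many solves a resonant problem requires.

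2. Dampers are low-rank modifications. Beattie, Gugercin, and Tomljanović [2] use this to replace the parametric system by a few nonparametric ones. Their transfer functions must still be approximated across the band.

3. The band average of the input power is the integral of the imaginary part of an analytic function. It can be computed and optimized from a few complex frequencies by the residue theorem [4, 7]. A quadratic output has poles on both sides of the frequency axis, so this argument does not apply to it in general.

We ask whether an optimization method has to resolve the resonances at all. Table 1.1 gives the answer for passive systems whose design changes are bounded relative to the dissipation. The precise assumptions are in section 2.

**Table 1.1.** *Worst-case number of solves and products needed for a design within a factor 2 of the global minimum. The number of parameters and the constants $\rho$ and $\kappa$ of section 2 are fixed, and $\rho,\kappa,\theta$ exceed suitable constants. A tilde hides powers of $\log(\theta Q)$.*

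| Output | Deterministic | Randomized |
|---|---|---|
| Energy observing a fixed share of the power | $\tilde\Theta(Q)$ | $O(\log Q)$ |
| Response at the driving point | $\tilde\Theta(Q)$ | $\tilde\Theta(\sqrt Q)$ |
| Single output with attenuation $\theta$ | $\tilde\Theta(Q)$ | $\tilde\Theta(\min\{\theta\sqrt Q,Q\})$ |

The lower bounds allow arbitrary adaptive shifts and right-hand sides. They therefore cover Krylov–Padé, rational Krylov, reduced basis, and quadrature methods. To our knowledge, these are the first matching bounds for this problem, and the first guarantees sublinear in $Q$ that allow nonproportional damping and any number of modes.

The upper bounds rest on one observation. The input power is the boundary value of a positive harmonic function, and one solve evaluates this function at one complex frequency. A frequency can therefore be *drawn* according to the input power with $O(\log Q)$ solves, without approximating the response anywhere else.

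Several ingredients are borrowed. The sampler combines the walk on spheres [8] with Doob's $h$-transform [5]. The square root has a discrete analogue in moment estimation from weighted samples [1]. Reductions from black-box algorithms to Krylov information go back to [10], and randomized versions for matrix-vector products appear in [3, 9].

Section 3 constructs the surrogate, section 4 uses it for optimization, and section 5 proves the lower bounds.

Throughout, $A^*$ is the conjugate transpose, $\operatorname{Im}A=(A-A^*)/(2i)$, and $\|v\|_D^2=v^*Dv$. Unmarked norms are Euclidean or spectral. The constants in $O$, $\Omega$, $\lesssim$, and $\asymp$ depend only on the band and the weight $\phi$ below, unless we say otherwise.

## 2. Description of the problem and its cost

We consider

$$
\mathcal L(\omega,\gamma)x=f,\qquad \mathcal L(\omega,\gamma)=K(\gamma)+iH(\gamma)+i\omega C(\gamma)-\omega^2M(\gamma), \tag{2.1}
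$$

with $f\ne0$. The four $n\times n$ matrices are Hermitian and affine in $\gamma\in[0,1]^l$, with $M\succ0$ and $H,C\succeq0$. The feasible set $\Gamma\subset[0,1]^l$ is nonempty and closed. The objective is

$$
g(\gamma)=\int_{\omega_L}^{\omega_H}F(\omega,\gamma)\phi(\omega)\,d\omega,\qquad F=x^*Sx,\quad S\succeq0, \tag{2.2}
$$

where $0<\omega_L<\omega_H$ and $\phi$ is continuous and positive. We put $g_{\min}=\min_\Gamma g$. The objective of [12] has $S=\ell\ell^*$, so that $F=|y|^2$ with $y=\ell^*x$.

Let

$$
\omega_c^2=\frac{\omega_H^2+\omega_L^2}2,\qquad r=\frac{\omega_H^2-\omega_L^2}2,\qquad \omega(z)=(\omega_c^2-rz)^{1/2},
$$

with the principal root. The band corresponds to $\mathcal I=[-1,1]$. We write $\mathcal L(z,\gamma)$ for $\mathcal L(\omega(z),\gamma)$, and likewise for other quantities. Then $g=\int_{\mathcal I}F\psi\,dt$, where $\psi(t)=\phi(\omega(t))|\omega'(t)|\asymp1$. The dissipation matrix is $D(t,\gamma)=H(\gamma)+\omega(t)C(\gamma)$.

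**Assumption 1.** There are numbers $Q\ge8$ and $\rho\ge1$ and matrices $D_0(t)$ such that, for $t\in\mathcal I$ and $\gamma,\gamma'\in[0,1]^l$,

- A1. $D(t,\gamma)\succeq D_0(t)\succeq (r/Q)M(\gamma)$;
- A2. $\|D_0^{-1/2}(\mathcal L(t,\gamma)-\mathcal L(t,\gamma'))D_0^{-1/2}\|\le\rho\|\gamma-\gamma'\|_\infty$.

An *operation* is one of the following:

- a solve with $\mathcal L(\omega,\gamma)$ or its adjoint, for any complex $\omega$, any $\gamma\in[0,1]^l$, and any right-hand side (a singular matrix is reported as such);
- a product of a vector with $S$ or with one of the four matrices in (2.1).

All other work is free, and arithmetic is exact. The algorithm is given $f$, $\ell$, $\Gamma$, and the bounds $Q,\rho,\kappa,\theta$ of this section. We say that the design has *rank $q$* if the algorithm is also given a representation

$$
\mathcal L(\omega,\gamma)=\mathcal L(\omega,\gamma^{(0)})+BZ(\omega,\gamma)B^*,\qquad B\in\mathbb C^{n\times q}, \tag{2.3}
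$$

where $\gamma^{(0)}$ is a reference design.

### 2.1. An example: Tuned mass dampers

As in [12], $q$ dampers add $\sum_j(k_j+i\omega c_j)B_jB_j^*$ to the system matrix, so the design has rank $q$. Map the box $k_j\in[k_j^-,k_j^+]$, $c_j\in[c_j^-,c_j^+]$, with $c_j^->0$, onto the unit cube. Let $D_0$ be the dissipation matrix at $c=c^-$. Since $D_0\succeq\sum_j\omega c_j^-B_jB_j^*$, the Cauchy–Schwarz inequality gives A2 with

$$
\rho=\max\Big\{1,\ \max_j\frac{|k_j^+-k_j^-+i\omega_L(c_j^+-c_j^-)|}{\omega_Lc_j^-}\Big\}. \tag{2.4}
$$

This number does not depend on the structure, the mesh, or $Q$. For stiffness or mass parameters of the host structure, in contrast, $\rho$ can be of order $Q$, and our upper bounds then give no gain.

### 2.2. Two conditions on the output

For a vector $v$, define

$$
m_v(z,\gamma)=-v^*\mathcal L(z,\gamma)^{-1}v .
$$

On the band, $\operatorname{Im}m_f=x^*Dx$ is the input power up to a factor $\omega/2$. The value $\operatorname{Im}m_f(i,\gamma)$ plays the role of its frequency average. A relative error bound requires that the output is not too small, which we express in one of two ways.

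**Condition 1** (share of the power). For some $\sigma>0$ and $\kappa\ge1$, we have $S\preceq\sigma D_0(t)$ on $\mathcal I$ and $\sigma\operatorname{Im}m_f(i,\gamma^{(0)})\le\kappa g_{\min}$.

In words, the part $S/\sigma$ of the damping absorbs, within the band, a share of at least about $1/\kappa$ of the power. The kinetic energy of a damped substructure is a typical output of this kind.

**Condition 2** (attenuation). We have $S=\ell\ell^*$ and, for some $\theta\ge1$,

$$
\big\|[f\ \ \ell]^*\mathcal L(i,\gamma^{(0)})^{-1}[f\ \ \ell]\big\|^2\le\theta^2g_{\min}.
$$

At the driving point, $\ell=f$, this always holds with $\theta=O(\rho^2)$; see Lemma 3.4.

## 3. Building surrogate models by sampling

Assumption 1 is in force throughout this section.

### 3.1. Consequences of passivity

**Lemma 3.1.** *There is $\delta\asymp1/Q$ such that, for $v\neq0$, the function $m_v(\cdot,\gamma)$ is holomorphic with positive imaginary part on*

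$$
\mathcal D=\{\operatorname{Im}z>0\}\cup\{\operatorname{dist}(z,\mathcal I)<\delta\}.
$$

*If $t\in\mathcal I$, $|z-t|\le\delta/3$, and $h$ is positive and harmonic on $\mathcal D$, then*

$$
|m_v'(z)|\le\frac3\delta|m_v(z)|,\qquad |m_v(z)|\le e|m_v(t)|,\qquad \tfrac12h(t)\le h(z)\le2h(t). \tag{3.1}
$$

*Proof.* We have $\operatorname{Im}\mathcal L(z)=H+(\operatorname{Re}\omega(z))C+r(\operatorname{Im}z)M$, which is positive definite for $\operatorname{Im}z>0$. Choose $\delta\le1/(4Q)$, of order $1/Q$, so that $\omega$ is holomorphic and $\operatorname{Re}\omega(z)\ge\omega(t)/2$ for $|z-t|<\delta$. For such $z$, A1 gives

$$
\operatorname{Im}\mathcal L(z,\gamma)\succeq\tfrac14D(t,\gamma)\succ0. \tag{3.2}
$$

Thus $\mathcal L$ is invertible on $\mathcal D$, and

$$
\operatorname{Im}m_v=\|\mathcal L^{-1}v\|^2_{\operatorname{Im}\mathcal L}=\|\mathcal L^{-*}v\|^2_{\operatorname{Im}\mathcal L}>0. \tag{3.3}
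$$

Carathéodory's inequality on the disk of radius $2\delta/3$ about $z$ gives $|m_v'(z)|\le3\operatorname{Im}m_v(z)/\delta$. This proves the first bound in (3.1), and integrating $m_v'/m_v$ proves the second. The third is Harnack's inequality. ∎

**Lemma 3.2.** *For $t\in\mathcal I$ and $\gamma,\gamma'\in[0,1]^l$, we have $\|D_0^{1/2}\mathcal L(t,\gamma)^{-1}D_0^{1/2}\|\le1$ and*

$$
\|\mathcal L(t,\gamma)^{-1}v\|_{D_0}^2,\ \ \|\mathcal L(t,\gamma)^{-*}v\|_{D_0}^2\le4\rho^2\operatorname{Im}m_v(t,\gamma'), \tag{3.4}
$$

$$
|m_v(t,\gamma)-m_v(t,\gamma')|\le2\rho^2\operatorname{Im}m_v(t,\gamma'). \tag{3.5}
$$

*Proof.* The first claim follows from $\operatorname{Im}(D_0^{-1/2}\mathcal LD_0^{-1/2})\succeq I$. The resolvent identity and A2 then give

$$
\|\mathcal L(t,\gamma)^{-1}v\|_{D_0}\le(1+\rho)\|\mathcal L(t,\gamma')^{-1}v\|_{D_0},
$$

and the same holds for the adjoints. Together with (3.3), this proves (3.4). Finally,

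$$
m_v(t,\gamma)-m_v(t,\gamma')=(\mathcal L(t,\gamma')^{-*}v)^*\big(\mathcal L(t,\gamma)-\mathcal L(t,\gamma')\big)\mathcal L(t,\gamma)^{-1}v,
$$

so (3.5) follows from A2, (3.3), and (3.4). ∎

### 3.2. Drawing a frequency

Let $h$ be positive and harmonic on $\mathcal D$. Define

$$
P(z,t)=\frac{\operatorname{Im}z}{\pi|z-t|^2},\qquad p(t)=\frac{P(i,t)\,h(t)}{h(i)}\quad(t\in\mathcal I).
$$

**Procedure 1.** *Draw a frequency according to $p$.*

1. Set $z=i$.
2. Repeat until $N$ moves have been made. Draw $u$ uniformly on $|u|=1/2$, put $z'=\operatorname{Re}z+i(\operatorname{Im}z)\frac{1+u}{1-u}$, and move to $z'$ with probability $h(z')/(3h(z))$.
3. Draw $t\in\mathbb R$ with density $P(z,\cdot)$. If $t\in\mathcal I$, return $t$ with probability $\min\{1,h(t)/(2h(z))\}$. In all other cases return nothing.

**Theorem 3.3.** *Procedure 1 evaluates $h$ at most $3N+2$ times in expectation. The subprobability density $\tilde p$ of its output satisfies*

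$$
(1-\tau_N)\frac{p}2\le\tilde p\le\frac{p}2\quad\text{on }\mathcal I,\qquad \tau_N=2(3/\delta)^{3/2}\,0.94^N .
$$

*Proof.* The map $u\mapsto z'$ takes the unit disk conformally onto the upper half-plane and takes $0$ to $z$. Harnack's inequality gives $h(z')\le3h(z)$. By the mean value property, a trial succeeds with probability exactly $1/3$, which gives the count.

An accepted move has density $h(z')/h(z)$ with respect to the proposal. These ratios telescope. Hence the final position $z_N$ has density $h(z_N)/h(i)$ with respect to the walk that accepts every proposal. Writing $\mathbb E_0$ for the expectation under that walk, we obtain

$$
\tilde p(t)=\frac{\mathbb E_0\big[P(z_N,t)\min\{2h(z_N),h(t)\}\big]}{2h(i)} .
$$

Since $P(\cdot,t)$ is harmonic, $\mathbb E_0P(z_N,t)=P(i,t)$. This proves the upper bound.

By (3.1), the minimum equals $h(t)$ unless $|z_N-t|>\delta/3$. In that case

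$$
P(z_N,t)\le\pi^{-1}(3/\delta)^{3/2}(\operatorname{Im}z_N)^{1/2}.
$$

In one step, $\operatorname{Im}z'=\frac34|1-u|^{-2}\operatorname{Im}z$. The Taylor coefficients of $(1-u)^{-1/2}$ after the constant term lie in $(0,1/2]$, so Parseval's identity gives $\mathbb E_0|1-u|^{-1}\le13/12$. As $\frac{\sqrt3}2\cdot\frac{13}{12}<0.94$, we have $\mathbb E_0(\operatorname{Im}z_N)^{1/2}\le0.94^N$. The lower bound now follows from $P(i,t)\ge1/(2\pi)$. ∎

Letting $N\to\infty$, and then using (3.1), we also obtain

$$
\int_{\mathcal I}p\,dt\le2,\qquad p(t)\lesssim Q. \tag{3.6}
$$

### 3.3. The choice of the harmonic function

Under Condition 1 we take

$$
h=\operatorname{Im}m_f(\cdot,\gamma^{(0)}),\qquad \Lambda=\Lambda'=\rho^2\kappa. \tag{3.7}
$$

Under Condition 2 we put $v_k=f+i^k\ell$ and $\alpha=1-1/\log Q$, and take

$$
h=\sum_{k=0}^3\operatorname{Re}\big[(-i\,m_{v_k}(\cdot,\gamma^{(0)}))^\alpha\big],\qquad \Lambda=\rho^2\theta\sqrt Q\log Q,\quad\Lambda'=\rho^4\theta^2Q^2. \tag{3.8}
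$$

Terms with $v_k=0$ are omitted. In both cases $h$ is positive and harmonic on $\mathcal D$, and one value costs at most two solves.

Let

$$
\chi(t)=\max_\gamma\|S^{1/2}\mathcal L(t,\gamma)^{-1}D_0^{1/2}\|\cdot\max_\gamma\|x(t,\gamma)\|_{D_0},
$$

with both maxima taken over the cube. The resolvent identity gives

$$
\|S^{1/2}(x(t,\gamma)-x(t,\gamma'))\|\le\rho\chi(t)\|\gamma-\gamma'\|_\infty. \tag{3.9}
$$

**Lemma 3.4.** *Under Condition 1 or Condition 2, for all $t\in\mathcal I$ and $\gamma\in\Gamma$,*

$$
F(t,\gamma)\lesssim\Lambda\, g(\gamma)\,p(t),\qquad \chi(t)^2\lesssim\Lambda' g_{\min}\,p(t). \tag{3.10}
$$

*If $S=ff^*$, Condition 2 holds with $\ell=f$ and $\theta=O(\rho^2)$.*

*Proof.* 1. Under Condition 1, Lemma 3.2 bounds both $F$ and $\chi^2$ by $4\rho^2\sigma h(t)$. Moreover, $\sigma h(t)\lesssim\sigma h(i)p(t)\le\kappa g_{\min}p(t)$.

2. Under Condition 2, let $b(z,\gamma)=\sum_k|m_{v_k}(z,\gamma)|$ and $b_0=b(\cdot,\gamma^{(0)})$. Then $b_0(i)\lesssim\theta\sqrt{g_{\min}}$, and (3.5) gives $b(t,\gamma)\le3\rho^2b_0(t)$.

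Since $\cos(\alpha\pi/2)\ge1-\alpha$, we have $b_0^\alpha/\log Q\le h\le4b_0^\alpha$. Hence $p\gtrsim(b_0/b_0(i))^\alpha/\log Q$. By (3.6) and $\alpha>1/2$,

$$
(b_0(t)/b_0(i))^{1-\alpha}\le\big(O(Q\log Q)\big)^{2/\log Q}\lesssim1.
$$

Multiplying the last two estimates and using (3.6) again yields

$$
b_0(t)\lesssim\theta\sqrt{g_{\min}}\,(\log Q)\,p(t)\lesssim\theta\sqrt{g_{\min}}\,Q\log Q. \tag{3.11}
$$

Fix $\gamma$ and $t$, and write $b=b(t,\gamma)$. Polarization gives $y=-\frac14\sum_ki^km_{v_k}$. Thus $|y(t)|\le b$, and (3.1) gives $|y'|\le3b/\delta$ within distance $\delta/3$ of $t$. It follows that $|y|\ge|y(t)|/2$ on a subinterval of $\mathcal I$ of length $\delta|y(t)|/(6b)$. Therefore

$$
g(\gamma)\gtrsim\frac{|y(t)|^3}{Qb}\ge\frac{|y(t)|^4}{Qb^2}.
$$

So $F(t,\gamma)\lesssim\rho^2b_0(t)\sqrt{Qg(\gamma)}$, and (3.11) gives the first bound in (3.10).

Next, $\sum_km_{v_k}=4(m_f+m_\ell)$. Applying (3.4) to $f$ and $\ell$ therefore gives $\chi\lesssim\rho^2b_0$. The product of the two bounds in (3.11) gives the second bound in (3.10).

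3. Let $m=m_f(\cdot,\gamma^{(0)})$. The function $\operatorname{Re}[(i/m)^{1/2}]$ is positive, harmonic, and comparable to $|m|^{-1/2}$. Applying (3.6) to it gives $\int_{\mathcal I}|m|^{-1/2}\lesssim|m(i)|^{-1/2}$. Jensen's inequality for the convex function $a\mapsto a^{-4}$ then gives $\int_{\mathcal I}|m|^2\gtrsim|m(i)|^2$. By (3.5), $g_{\min}\gtrsim\rho^{-4}|m(i)|^2$. ∎

### 3.4. An error bound on the entire feasible set

**Procedure 2.** *Build a surrogate with accuracy $\epsilon$ and failure probability $\beta$, both in $(0,1/2)$.*

1. Choose $N=O(\log(Q/\epsilon))$ with $\tau_N\le\epsilon/8$. With a sufficiently large constant, choose
$$
R\asymp\frac{\Lambda}{\epsilon^2}\Big(l\log\frac{\Lambda'}{\epsilon}+\log\frac1\beta\Big). \tag{3.12}
$$
2. Run Procedure 1 independently $R$ times. Summing over the returned points $t_j$, define
$$
\hat g(\gamma)=\frac1R\sum_j\frac{2\psi(t_j)}{p(t_j)}F(t_j,\gamma).
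$$

**Theorem 3.5.** *Let Assumption 1 and Condition 1 or 2 hold. Procedure 2 finds its nodes and weights with $O(R\log(Q/\epsilon))$ solves in expectation. With probability at least $1-\beta$,*

$$
|\hat g(\gamma)-g(\gamma)|\le\epsilon\,g(\gamma)\qquad\text{for all }\gamma\in\Gamma. \tag{3.13}
$$

*Proof.* The count follows from Theorem 3.3.

For fixed $\gamma\in\Gamma$, the value $\hat g(\gamma)$ is an average of $R$ independent nonnegative variables. Their mean lies between $(1-\epsilon/8)g(\gamma)$ and $g(\gamma)$, and by (3.10) they are $O(\Lambda g(\gamma))$. Bernstein's inequality gives $|\hat g(\gamma)-g(\gamma)|\le\epsilon g(\gamma)/4$, except with probability $2\exp(-\Omega(R\epsilon^2/\Lambda))$.

Both $\sqrt g$ and $\sqrt{\hat g}$ are seminorms of the function $S^{1/2}x(\cdot,\gamma)$. By (3.9), (3.10), and (3.6), both have Lipschitz constant $O(\rho\sqrt{\Lambda'g_{\min}})$.

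Take a net in $\Gamma$ whose mesh is a small constant times $\epsilon/(\rho\sqrt{\Lambda'})$. Since $\rho^2\le\Lambda'$, it can be chosen with $(O(\Lambda'/\epsilon))^l$ points. By (3.12), the estimate above holds at all of them with probability at least $1-\beta$. The Lipschitz bounds then give $|\sqrt{\hat g}-\sqrt g|\le\epsilon\sqrt g/3$ on $\Gamma$, which implies (3.13). ∎

Under Condition 1, the number of nodes is independent of $n$, of $Q$, and of the number of modes in the band.

## 4. Two design optimization algorithms based on sampled models

### 4.1. A global method

**Algorithm 3.**

1. Run Procedure 2.
2. At each node, compute a representation of $F(t_j,\cdot)$ as in the next proof.
3. Return a global minimizer of the resulting surrogate on $\Gamma$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.5, Algorithm 3 returns a design with $g\le(1+O(\epsilon))g_{\min}$ with probability at least $1-\beta$. If the design has rank $q$, the expected number of operations is*

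$$
O\big(R\,(q+\log(Q/\epsilon))\big).
$$

*Without a rank assumption, the same holds with $q$ replaced by $l\lceil\rho\rceil^l(k+1)^l$, where $k=O(\log(\Lambda'/\epsilon))$.*

*Proof.* Suppose that (2.3) holds. By the Woodbury formula, $x(t_j,\gamma)$ is a combination of the columns of $\mathcal L(t_j,\gamma^{(0)})^{-1}[f\ B]$, with coefficients given by a $q\times q$ system. After $q+1$ solves and $q+1$ products with $S$ per node, $\hat g$ is known exactly. The claim follows from (3.13).

In general, divide the cube into $\lceil\rho\rceil^l$ equal subcubes. On the subcube with center $\bar\gamma$, put

$$
E=\mathcal L(t_j,\bar\gamma)^{-1}\big(\mathcal L(t_j,\bar\gamma)-\mathcal L(t_j,\gamma)\big).
$$

Then $x(t_j,\gamma)=(I+E+\dots+E^k)x(t_j,\bar\gamma)+E^{k+1}x(t_j,\gamma)$. The first term is a polynomial in $\gamma$ with at most $(k+1)^l$ coefficients, each obtained recursively with $O(l)$ operations.

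Since $\rho\|\gamma-\bar\gamma\|_\infty\le1/2$, Lemma 3.2 gives $\|S^{1/2}E^{k+1}x\|\le2^{-k}\chi(t_j)$. By (3.10), dropping the remainder changes $\sqrt{\hat g}$ by $O(2^{-k}\sqrt{\Lambda'g_{\min}})$. For the stated $k$, this is at most $\epsilon\sqrt{g_{\min}}/10$. ∎

For fixed $l,q,\rho,\epsilon,\beta$, damper optimization thus takes $O(\log Q)$ operations under Condition 1 with fixed $\kappa$, and $O(\sqrt Q\log^3Q)$ operations at the driving point. Markov's inequality converts these expected counts into worst-case counts with a constant failure probability.

### 4.2. A trust region method

If the damper parameters of section 2.1 range over many decades, the number (2.4) is large. We can avoid it by asking for local optimality. Let the feasible set be compact, with all $c_j>0$. Define the trust region at $(k,c)$ as the feasible part of the box

$$
|k_j'-k_j|\le\omega_Lc_j,\qquad c_j/2\le c_j'\le2c_j .
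$$

For this box, (2.4) gives $\rho=5$.

**Algorithm 4.** For $j=0,1,\dots$, do the following.

1. Run Procedure 2 on the trust region at $\gamma^{(j)}$, with reference design $\gamma^{(j)}$ and failure probability $\beta/(2(j+1)^2)$.
2. Let $\gamma^{(j+1)}$ minimize $\hat g$ on this region.
3. If $\hat g(\gamma^{(j+1)})>(1-3\epsilon)\hat g(\gamma^{(j)})$, return $\gamma^{(j)}$.

**Corollary 4.2.** *Let $\epsilon<1/5$. Suppose that $D\succeq2rM/Q$ on the band at every feasible design, and that Condition 1 or 2 holds on every trust region, as it does when $\ell=f$. With probability at least $1-\beta$, Algorithm 4 builds at most*

$$
1+\epsilon^{-1}\log\big(g(\gamma^{(0)})/g_{\min}\big)
$$

*models and returns a design $\gamma$ such that $g\ge(1-5\epsilon)g(\gamma)$ on its trust region.*

*Proof.* The failure probabilities sum to less than $\beta$, so we may assume (3.13) for all models. An accepted step multiplies $g$ by at most $(1-3\epsilon)(1+\epsilon)/(1-\epsilon)\le1-\epsilon$. At termination, every design in the region has objective at least $(1-3\epsilon)\frac{1-\epsilon}{1+\epsilon}g(\gamma)\ge(1-5\epsilon)g(\gamma)$. ∎

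### 4.3. A deterministic method for comparison

The integrand extends holomorphically near $\mathcal I$ as $x(\bar z,\gamma)^*Sx(z,\gamma)$. Within distance $\delta/3$ of $\mathcal I$, its modulus is $O(Q\Lambda'g_{\min})$. Under Condition 1 this follows from (3.1)–(3.3), (3.5), and (3.6). Under Condition 2 it follows from (3.1), (3.5), and (3.11).

Chebyshev interpolation on $O(Q)$ panels, with $O(\log(Q\Lambda'/\epsilon))$ nodes each, therefore approximates $F$ uniformly within $\epsilon g_{\min}$. Treating the nodes as in Theorem 4.1, with $k=O(\log(Q\Lambda'/\epsilon))$, gives the upper bounds $\tilde O(Q)$ in Table 1.1.

## 5. Lower bounds

The lower bounds hold already for choosing the better of two designs, so we take $l=1$ and $\Gamma=\{0,1\}$. Algorithms must work for all dimensions $n$. Call a design *good* if $g\le2g_{\min}$.

### 5.1. Reduction to moments

Our systems are direct sums of blocks. Given numbers $\lambda_1,\dots,\lambda_{n_0}<\omega_c^2/r$, weights $w_j\ge0$ with sum $1$, and a multiplicity $d\ge2$, let

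$$
X=\operatorname{diag}(\lambda_j)\otimes I_d,\qquad f=\sum_j\sqrt{w_j}\,e_j\otimes e_1 .
$$

A block has load $f$ and matrices

$$
M=I/r,\qquad K=(\omega_c^2/r)I-X\succ0,\qquad C=0,\qquad H=\eta I+\nu ff^* .
$$

Thus $\mathcal L(z)=(z+i\eta)I-X+i\nu ff^*$. We write

$$
m(\zeta)=\sum_j\frac{w_j}{\lambda_j-\zeta}.
$$

Only the weights are unknown. The numbers $\eta$ and $\nu$ are affine in $\gamma$. The matrix $S$ is either $M$ or $\ell\ell^*$, where $\ell$ is a signed sum of the block loads.

A *moment algorithm* chooses, at each step and for each block, at most one number $\zeta\notin\{\lambda_j\}$. Let $\Pi_k(\lambda)=\prod(\lambda-\zeta)(\lambda-\bar\zeta)$, the product running over its choices for that block in the first $k$ steps. After step $k$, the algorithm learns the moments $\sum_jw_jG(\lambda_j)$ for all $G$ in

$$
\mathcal R_k=\{\pi/\Pi_k^2:\ \pi\text{ is a polynomial of degree at most }4k\}.
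$$

These spaces are nested, closed under conjugation, and contain the constants.

**Lemma 5.1.** *Let an algorithm use at most $T$ operations. For sufficiently large $d$, there is a moment algorithm with $T$ steps that has the following property for all weights.*

1. *If the given algorithm is deterministic, so is the moment algorithm, and its output is that of the given algorithm on some unitarily equivalent system.*
2. *If the given algorithm is randomized, the output of the moment algorithm is within $0.01$, in total variation, of that of the given algorithm on the system transformed by a Haar-distributed unitary matrix.*

*Proof.* We run the given algorithm and construct the unitary matrix $U$ as we go. At each moment, $U$ is defined on the span $\mathcal V$ of the block loads and of all vectors used so far. It is extended in two situations.

- An answer has a component orthogonal to $\mathcal V$. We map its direction to a unit vector orthogonal to $U\mathcal V$. This vector is chosen by a fixed rule in case 1 and uniformly at random in case 2. The loads are treated in the same way.
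- The algorithm submits a vector with a component orthogonal to $U\mathcal V$. As the preimage of its direction, we take the normalized component orthogonal to $\mathcal V$ of a fresh auxiliary vector. In case 1 these vectors are $e_1\otimes e_2,e_1\otimes e_3,\dots$ in one block. In case 2 they are independent standard complex Gaussian vectors.

In case 2 this samples a Haar matrix. Indeed, given its restriction to $\mathcal V$, such a matrix is a uniformly distributed isometry between the orthogonal complements.

The simulation uses the system only through inner products. Consider a solve, and let $\zeta=z+i\eta$, conjugated for an adjoint solve. If $\zeta$ is some $\lambda_j$, the matrix is singular because $d\ge2$. Otherwise the Sherman–Morrison formula applies and also decides singularity.

By induction, after $k$ operations every block component is a combination of vectors $G(X)v$. Here $v$ is the load or the component of an auxiliary vector, and $G=\pi/\prod(\lambda-\zeta)$ with $\deg\pi\le k$. The coefficients are determined by inner products of such vectors.

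In case 1 the auxiliary vectors are orthonormal eigenvectors of $X$ that are orthogonal to all $G(X)f$. All unknown inner products are therefore moments from $\mathcal R_k$.

In case 2, let $\Xi_j$ be the $d\times T$ matrix of coordinates of the auxiliary vectors in $e_j\otimes\mathbb C^d$, and let $\xi_j$ be its first row. Besides moments, we need the sums

$$
\sum_jG(\lambda_j)\,\Xi_j^*\Xi_j\quad\text{and}\quad\sum_jG(\lambda_j)\sqrt{w_j}\,\xi_j,\qquad G=\pi/\Pi_k,\ \deg\pi\le2k.
$$

Now $\Xi_j^*\Xi_j$ is $\xi_j^*\xi_j$ plus an independent Wishart matrix with $d-1$ degrees of freedom. As $d\to\infty$, the density of the standardized Wishart matrix converges pointwise, and hence in $L^1$, to a Gaussian density. The standardized shift $\xi_j^*\xi_j/\sqrt d$ tends to zero. For large $d$, omitting all terms $\xi_j^*\xi_j$ thus changes the joint law of the pairs $(\xi_j,\Xi_j^*\Xi_j)$ by at most $0.01$.

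After this omission, the first sums can be sampled without knowing $w$. The second sums are jointly Gaussian, and their covariances are moments from $\mathcal R_k$. They can therefore be sampled successively from their conditional laws. If the sampled data are inconsistent, we stop with an arbitrary output. ∎

Assumption 1 and both conditions are invariant under unitary transformations, so it suffices to consider moment algorithms. In the constructions below, each design *treats* one of two blocks by raising its damping by a factor $A$. This factor is a large constant, fixed at the end of each proof. Until then, implied constants do not depend on it.

### 5.2. Deterministic algorithms

**Theorem 5.2.** *There are constants $\rho_0,\kappa_0,Q_0$ with the following property. For $Q\ge Q_0$, a deterministic algorithm that always returns a good design needs $\Omega(Q)$ operations on each of the following classes of systems satisfying Assumption 1 with $\rho=\rho_0$:*

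1. *$S=M$, the design has rank 2, and Condition 1 holds with $\kappa=\kappa_0$;*
2. *$S=ff^*$.*

*Proof.* Take two blocks with $\lambda_j=-1+(2j-1)/n_0$. Run the moment algorithm for $T$ steps on the uniform weights $w_j=1/n_0$. By Carathéodory's theorem for cones, either block has *sparse* weights $w'\ge0$, with at most $4T+1$ nonzero entries, that give the same moments on $\mathcal R_T$. Substituting them does not change the output.

1\. Let $n_0=\lceil Q\rceil$ and $\eta=1/Q$. Let $\nu=A$ in the treated block and $\nu=1$ in the other. The contribution of a block to $g/Q$ is comparable to

$$
\mathcal E=\int_{\mathcal I}\eta\|x\|^2dt=\int_{\mathcal I}\frac{\operatorname{Im}m(t+i\eta)}{|1-i\nu m(t+i\eta)|^2}\,dt .
$$

For all weights $\mathcal E\le1/(2\nu)$, because the denominator is at least $4\nu\operatorname{Im}m$.

For uniform weights, comparison of the sum with an integral gives $|m(t+i\eta)|\lesssim1$ for $|t|\le1/2$. The nearest term alone gives $\operatorname{Im}m(t+i\eta)\gtrsim1$. Hence $\mathcal E\gtrsim\nu^{-2}$.

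For sparse weights, restrict the block to its loaded coordinates. We have $\mathcal L^{-*}-\mathcal L^{-1}=2i\mathcal L^{-1}H\mathcal L^{-*}$, and the poles of $\mathcal L^{-1}$ lie in the lower half-plane. Therefore $\int_{\mathbb R}\mathcal L^{-1}H\mathcal L^{-*}dt=\pi I$. Taking traces and using $H\succeq\nu ff^*$ gives $\mathcal E\le\pi(4T+1)/Q$.

Suppose that $4T+1\le Q/A$, and put the sparse weights in the block that the algorithm treats. Its design has $g\gtrsim Q$, while the other design has $g\lesssim Q/A$. For large $A$, the output is not good.

Assumption 1 holds with $D_0=\eta I+ff^*$ in each block and $\rho=A$. Condition 1 holds with $\sigma=Q/r$ and $\kappa=O(A^2)$, because $\|\mathcal L(i)^{-1}\|\le1$ and $g_{\min}\gtrsim Q/A^2$.

2\. Let $n_0=\lfloor Q/A\rfloor$ and $\nu=0$. Let $\eta=A/Q$ in the treated block and $\eta=1/Q$ in the other. Assumption 1 holds with $D_0=I/Q$ and $\rho=A$. For all weights,

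$$
\int_{\mathcal I}|m(t+i\eta)|^2dt\asymp\|w\|^2/\eta .
$$

For the lower bound, keep only the squared terms in $(\operatorname{Im}m)^2$. For the upper bound, use

$$
\int_{\mathbb R}|m(t+i\eta)|^2dt=\sum_{j,k}\frac{4\pi\eta\,w_jw_k}{(\lambda_j-\lambda_k)^2+4\eta^2}
$$

and note that the $\lambda_j$ are at least $2\eta$ apart.

Suppose that $4T+1\le n_0/A$, so that $\|w'\|^2\ge A/n_0$. Put the sparse weights in the block that the algorithm leaves untreated. The output $y$ is minus the sum of the two functions $m$. For large $A$, the triangle inequality gives $g\gtrsim Q\|w'\|^2$ for the returned design and $g\lesssim Q\|w'\|^2/A$ for the other. Again the output is not good. ∎

### 5.3. Randomized algorithms

We hide one strong resonance in a background of weak ones. Exact answers could reveal it from far away through its tail. We therefore cancel the tail almost completely and cover the remainder with small random weights.

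**Theorem 5.3.** *There are constants $\rho_0,Q_0$ with the following property. Let $Q\ge Q_0$, and consider systems satisfying Assumption 1 with $\rho=\rho_0$. An algorithm that returns a good design with probability at least $2/3$ needs*

1. *$\Omega(\sqrt Q/\log Q)$ operations on the systems with $S=ff^*$;*
2. *$\Omega(\min\{\theta\sqrt Q,Q\}/\log Q)$ operations on the systems satisfying Condition 2, for every $\theta\ge1$.*

*Proof.* Let $\nu=0$, with $\eta=A/Q$ in a treated block and $\eta=1/Q$ otherwise. As before, Assumption 1 holds with $\rho=A$. In case 1, put $\theta=1$ in the formulas below.

Let $s=\lceil20\log_2Q\rceil$ and $n_1=\lceil Q^2\rceil$. Let $J$ be the largest odd integer with

$$
\mu:=\frac1{40sJ}\ \ge\ c_1\max\Big\{\frac AQ,\ \frac1\theta\sqrt{\frac AQ}\Big\}, \tag{5.1}
$$

where $c_1$ is a large constant. For fixed $A$, the number $J$ has the order of the claimed bound. We show that $\Omega(J)$ steps are necessary.

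*Step 1: The weights.* Fix $\lambda_*\in(1,\omega_c^2/r)$. Let $u_j$ run through the $n_0$th roots of unity, where $n_0>2n_1+J$ is large. Put

$$
\lambda_j=\lambda_*\operatorname{Re}u_j,\qquad w_j=\frac{1+\operatorname{Re}a(u_j)}{n_0},\qquad a\in\mathcal P=\operatorname{span}\{u^k:J\le k\le2n_1\}.
$$

The weights sum to $1$. We equip Laurent polynomials with the normalized $L^2$ inner product of the unit circle.

Let $V_k(u)=(u+\dots+u^k)/k$ and $o_k=e^{2\pi ik/J}$. Define

$$
\Phi(u)=\mu\,u^{sJ}V_{9J}(u)^s\,\frac{1-V_{n_1}(u)}{1-u},\qquad \Phi_k(u)=\Phi(u/o_k)\in\mathcal P.
$$

On the closed unit disk,

$$
|V_k(u)|\le\min\Big\{1,\frac2{k|1-u|}\Big\},\qquad |u^{sJ}V_{9J}(u)^s-1|\le10sJ|1-u|. \tag{5.2}
$$

The last factor of $\Phi$ equals $\sum_{k=0}^{n_1-1}(1-k/n_1)u^k$. Its modulus is at most $\min\{n_1,2/|1-u|\}$. Its real part is positive on the circle, by the positivity of the Fejér kernel. Hence $\operatorname{Re}\Phi\ge-20\mu sJ=-1/2$ there.

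In the *null experiment*, both blocks receive polynomials $a$ with independent centered complex Gaussian coefficients of standard deviation $Q^{-10}$. In a *planted experiment*, we add one $\Phi_k$ in one block. With probability $1-o(1)$, the absolute values of the random coefficients sum to at most $Q^{-5}$. All weights are then positive. We assume this event in Step 2.

*Step 2: A good design treats the planted block.* Write $\zeta=\lambda_*(u+1/u)/2$ with $|u|<1$. Then

$$
\frac1{\lambda_*\cos\vartheta-\zeta}=\frac{-2u}{\lambda_*(1-u^2)}\sum_{k\in\mathbb Z}u^{|k|}e^{ik\vartheta}.
$$

The sum defining $m$ is a Riemann sum. For sufficiently large $n_0$, we therefore have

$$
m(\zeta)=\frac{-2u}{\lambda_*(1-u^2)}\Big(1+\frac{a(u)+\overline{a(\bar u)}}2\Big)+O(Q^{-5}), \tag{5.3}
$$

uniformly for $\zeta=t+i\eta$ with $t\in\mathcal I$ and $1/Q\le\eta\le1$.

The map $\zeta\mapsto u$ extends to a bi-Lipschitz map on $\mathcal I+i[0,1]$. There $-\operatorname{Im}u\gtrsim1$, and the prefactor in (5.3) has modulus $\asymp1$. Let

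$$
\mathcal J=\{0\le k<J:\ \operatorname{Im}o_k<0,\ |\lambda_*\operatorname{Re}o_k|\le1/2\},\qquad t_k=\lambda_*\operatorname{Re}o_k .
$$

Then $|\mathcal J|\gtrsim J$. For $k\in\mathcal J$, we have $|u-o_k|\asymp|t-t_k|+\eta$ and $|\bar u-o_k|\gtrsim1$.

Let $m^{(k)}$ be the contribution of $\Phi_k$ to (5.3). By (5.2), $|m^{(k)}|\lesssim\mu/(|t-t_k|+\eta)$. By (5.1), both damping values satisfy $\eta\le\mu/c_1$. For $|t-t_k|\le\eta$, (5.2) then gives $|\Phi_k(u)|\ge\mu/(4|u-o_k|)$, whereas $|\Phi_k(\bar u)|\lesssim\mu$. Consequently,

$$
\int_{\mathcal I}|m^{(k)}(t+i\eta)|^2dt\asymp\mu^2/\eta. \tag{5.4}
$$

In case 1, $y=-m^{(k)}+O(1)$ and $\mu^2\asymp A/Q$. Thus $g\lesssim1$ if the planted block is treated. For large $A$, we have $g\gtrsim A$ otherwise.

In case 2, give each block a twin with the same damping and with $a=0$. Let $\ell$ be $f$ with the sign reversed on the twins. The backgrounds cancel, and $y=-m^{(k)}+O(Q^{-5})$. By (5.4), the two objectives differ by a factor $\asymp A$, and $g_{\min}\asymp\mu^2Q/A$. Since $\|\mathcal L(i)^{-1}\|\le1$, (5.1) implies Condition 2.

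In both cases, fix $A$ so large that only the design treating the planted block is good.

*Step 3: Moments reveal few values of $a$.* Suppose that the moment algorithm takes $T\le|\mathcal J|/1280$ steps. Substituting $\lambda=\lambda_*(u+1/u)/2$ gives $\Pi_k^2=u^{-e}W(u)$. Here $e\le4T$, and $W$ is a polynomial of degree $2e$ with $W(0)\ne0$.

If $a\in\mathcal P$ is divisible by $W$ and $G\in\mathcal R_k$, then $aG$ is a polynomial in $u$ with exponents between $J-4T\ge1$ and $2n_1+4T<n_0$. Its sum over the $u_j$ vanishes. Since $\mathcal R_k$ is closed under conjugation, the moments depend only on $a$ modulo $W$.

We may thus give the algorithm the values of $a$ at the roots of $W$, one root at a time, and successive derivatives at repeated roots. This amounts to at most $8T$ adaptive linear queries per block.

*Step 4: Most indices stay hidden.* At any time, let $W$ now denote the polynomial whose roots are the points queried in a given block, including the current query. Let $\mathcal T$ be the space of Laurent polynomials with exponents of modulus at most $(J-1)/2$. Let $\mathcal T_W$ be the subspace of those divisible by $W$.

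The kernels

$$
\mathcal K_k(u)=\frac1J\sum_{|j|\le(J-1)/2}(u/o_k)^j,\qquad 0\le k<J,
$$

form an orthogonal basis of $\mathcal T$, and $\|\mathcal K_k\|^2=1/J$. Call $k$ *hidden* if $\operatorname{dist}(\mathcal K_k,\mathcal T_W)\le\|\mathcal K_k\|/4$, and *exposed* otherwise. An exposed index stays exposed. Since

$$
\sum_k\frac{\operatorname{dist}(\mathcal K_k,\mathcal T_W)^2}{\|\mathcal K_k\|^2}=\operatorname{codim}\mathcal T_W\le8T,
$$

at most $128T$ indices are ever exposed.

Let $k$ be hidden, and let $\tilde{\mathcal K}\in\mathcal T_W$ be nearest to $\mathcal K_k$. By the Cauchy–Schwarz inequality, $|\tilde{\mathcal K}-\mathcal K_k|\le1/4$ on the circle. We distinguish two cases for $|u|=1$.

- If $|u-o_k|\le1/J$, then $|1-\mathcal K_k|\le1/4$, so $|1-\tilde{\mathcal K}|\le1/2$.
- Otherwise $|1-\tilde{\mathcal K}|\le9/4$, and $|V_{9J}(u/o_k)|\le2/9$ by (5.2).

Thus $|V_{9J}(u/o_k)(1-\tilde{\mathcal K}(u))|\le1/2$ on the whole circle, and

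$$
\|\Phi_k(1-\tilde{\mathcal K})^s\|\le n_12^{-s}\lesssim Q^{-18}.
$$

The exponents of this product lie between $sJ/2$ and $n_1+11sJ$, so it belongs to $\mathcal P$. The difference $\Phi_k-\Phi_k(1-\tilde{\mathcal K})^s$ is divisible by $W$. Hence $\Phi_k$ is within $O(Q^{-18})$ of the common kernel in $\mathcal P$ of the queries made so far.

*Step 5: Coupling.* Orthonormalize the query functionals as they arrive. Each informative answer is then equivalent to $\langle a,v\rangle$, where $v$ is a unit vector orthogonal to the earlier ones.

Given the past, this answer is Gaussian with standard deviation $Q^{-10}$. Its mean is $0$ in the null experiment and $\langle\Phi_k,v\rangle$ in a block planted with $\Phi_k$. While $k$ is hidden, Step 4 bounds this mean by $O(Q^{-18})$, so the two laws differ by $O(Q^{-8})$ in total variation. We can therefore couple the two experiments so that they agree unless $k$ becomes exposed in the null run or an event of probability $o(1)$ occurs.

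In the null experiment, one of the two blocks is left untreated with probability at least $1/2$. Some $k\in\mathcal J$ is exposed in that block with probability at most $128T/|\mathcal J|\le1/10$. Plant $\Phi_k$ there. By Step 2 and Lemma 5.1, the original algorithm fails with probability at least

$$
\tfrac12-\tfrac1{10}-0.01-o(1)>\tfrac13
$$

on average over admissible systems. It therefore fails with that probability on one of them. ∎

## 6. Conclusions and further discussions

For band energies under Assumption 1, deterministic model reduction cannot beat quadrature by more than logarithmic factors in the worst-case number of solves and products. Sampling can. The gain is exponential for energies that observe a fixed share of the power, and quadratic, up to logarithmic factors, at the driving point. The sampled surrogate also carries a proved, probabilistic error bound on the entire feasible set.

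These are complexity results, and we report no numerical experiments. The constants are not optimized, and we do not claim that the dependence on $\epsilon$, $\rho$, $\kappa$, or $l$ is optimal. The global minimization of the surrogate is not counted and may be expensive when there are many parameters. Finally, our solves use many different shifts, whereas a Krylov–Padé model uses one factorization, so Krylov methods may well remain faster for moderate $Q$. The best trade-off between factorizations and solves remains open.

## References

[1] M. Aliakbarpour, A. S. Biswas, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee, *Sublinear-time algorithms for counting star subgraphs with applications to join selectivity estimation*, arXiv:1601.04233, 2016.

[2] C. Beattie, S. Gugercin, and Z. Tomljanović, *Sampling-free parametric model reduction for structured systems*, arXiv:1912.11382, 2019.

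[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599, 2023.

[4] R. D'Amico, *Efficient Frequency Averaging Techniques for Noise and Vibration Simulations*, Ph.D. thesis, KU Leuven and Università degli Studi di Firenze, 2014.

[5] J. L. Doob, *Conditional Brownian motion and the boundary limits of harmonic functions*, Bull. Soc. Math. France, 85 (1957), pp. 431–458.

[6] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein, *A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization*, arXiv:2006.09297, 2020.

[7] K. Koo et al., *Design sensitivity analysis and optimization of frequency averaged input power using the residue theorem*, Comput. & Structures, 145 (2014), pp. 58–71.

[8] M. E. Muller, *Some continuous Monte Carlo methods for the Dirichlet problem*, Ann. Math. Statist., 27 (1956), pp. 569–589.

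[9] C. Musco, C. Musco, R. Shah, J. Urschel, and N. West, *Spectral density estimation for normal matrices*, arXiv:2605.31430, 2026.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] E. Qian, M. Grepl, K. Veroy, and K. Willcox, *A certified trust region reduced basis approach to PDE-constrained optimization*, SIAM J. Sci. Comput., 39 (2017), pp. S434–S460.

[12] Y. Yue and K. Meerbergen, *Accelerating optimization of parametric linear systems by model order reduction*, SIAM J. Optim., 23 (2013), pp. 1344–1370.
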